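\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\renewcommand{\Re}{\mathop {\rm Re}\nolimits}
\renewcommand{\Im}{\mathop {\rm Im}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Nearly Optimal Spectral Constant for Unbounded Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex set which contains the numerical range of an operator is a $2$-spectral set for it. For unbounded convex sets of aperture $2\alpha$, we replace $2$ by an explicit constant $K_*(\alpha)<2-2\alpha/\pi+0.08$. For every $\alpha\in(0,\pi/2)$, this constant is smaller than $2$ and than Crouzeix's bound for such sets, and it exceeds the optimal one by less than $12\%$.
\end{abstract}

\paragraph{2020 Mathematics subject classification\,:}47A25 ; 47A12 ; 47A30

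\noindent{\bf Keywords\,:}{ numerical range, spectral set, double layer potential}

\section{Introduction}
Let $\Omega\neq\C$ be an unbounded convex set with aperture $2\alpha\in[0,\pi]$. After a rotation, $\overline\Omega$ contains a translate of the sector $\Sigma_\alpha=\{re^{i\theta}: r\geq0,\ |\theta|\leq\alpha\}$, and it contains no wider sector. Let $A$ be a closed, densely defined operator on a complex Hilbert space, whose numerical range $W(A)$ and spectrum lie in $\overline\Omega$. (For bounded $A$, the condition on the spectrum is automatic.) We set
\[
\rho=2-\frac{2\alpha}\pi,\qquad k=\rho-1=1-\frac{2\alpha}{\pi}.
\]
We prove that every rational function $f$ bounded in $\Omega$ satisfies
\begin{equation}\label{main}
\|f(A)\|\leq K_*(\alpha)\,\sup_{z\in\Omega}|f(z)|,
\end{equation}
where $K_*(\alpha)$ is the unique zero in $[\rho,\infty)$ of the cubic polynomial
\begin{equation}\label{cubic}
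F(t)=t\,(t-\rho)(4t+\rho-4)-k\big(\rho-2(t-1)^2\big).
\end{equation}
This zero exists and is unique because $F$ increases on $[\rho,\infty)$ and $F(\rho)=-k(1{-}k)(1{+}2k)\leq0$. In particular $K_*(0)=2$ and $K_*(\pi/2)=1$.
\medskip

Let $C(\alpha)$ be the smallest constant which can replace $K_*(\alpha)$ in \eqref{main} for all such $\Omega$, $A$ and $f$. Refining the method of \cite{crpa}, Crouzeix \cite{cr25} obtained
\[
C(\alpha)\leq K(\alpha)=1-\frac\alpha\pi+\sqrt{2-\frac{4\alpha}\pi+\frac{\alpha^2}{\pi^2}}.
\]
Since then, the bound $2$ for all convex sets has been proved by Jin \cite{jin} and by Lorist and Schwenninger \cite{losc}, and extended to matrix-valued functions in \cite{oai}. The argument of \cite{losc} gives the bound $\max(\rho,1+\sqrt{\rho/2})$ for a positive kernel of mass $\rho$; see \cite[Remark 2(ii)]{losc} and \cite[Theorem 1]{crgr}. In the present situation it leads to $K_1(\alpha)=1+\sqrt{1-\alpha/\pi}$. In the other direction, sectors provide the lower bound $C(\alpha)\geq L(\alpha)$, where
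\[
L(\alpha)=2^{1-2\alpha/\pi}\ \text{ if }0<\alpha<\frac\pi4,\qquad L(\alpha)=\frac{\pi\sin\alpha}{2\alpha}\ \text{ if }\frac\pi4\leq\alpha\leq\frac\pi2;
\]
see \cite[Theorem C]{puts} and \cite[Lemma 4.1]{cr16}. We check in Section 4 that, for $0<\alpha<\pi/2$,
\begin{equation}\label{compare}
K_*<\min(K,K_1)<2,\qquad K_*<\rho+0.08<1.12\,L .
\end{equation}
Here are some values, with upper bounds rounded up and lower bounds rounded down.
\[
\begin{array}{l|ccccc}
\alpha&\pi/12&\pi/6&\pi/4&\pi/3&5\pi/12\\ \hline
K(\alpha)&2.211&2.000&1.781&1.549&1.296\\
K_1(\alpha)&1.958&1.913&1.867&1.817&1.764\\
K_*(\alpha)&\mathbf{1.863}&\mathbf{1.721}&\mathbf{1.572}&\mathbf{1.413}&\mathbf{1.235}\\
L(\alpha)&1.781&1.587&1.414&1.299&1.159
\end{array}
\]
The same proof yields two refinements:
\begin{equation}\label{refine}
C(\pi/4)\leq1.55,\qquad C(\alpha)\leq2-\frac{2\alpha}\pi+\frac{3\alpha}{2\pi\log_2\frac{\pi}{3\alpha}}\quad\text{for }0<\alpha<\frac\pi3 .
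\end{equation}
Thus $2-C(\alpha)\geq(2/\pi-o(1))\,\alpha$ as $\alpha\to0$. This is four times the gain given by $K_1$, and it is optimal up to a factor of at most $2\log2<1.39$.

When $\Omega$ is itself a sector, Putinar and Tsikalas \cite[Theorem C]{puts} have proved the bound $\max\big(\sqrt2,\sqrt{4-8\alpha/\pi}\big)$. It is smaller than ours for $0<\alpha\leq\pi/4$, but it does not hold for all convex sets: we shall see that $C(\pi/4)>\sqrt2$. For $\pi/3\leq\alpha<\pi/2$, \eqref{compare} gives $K_*<\min(\sqrt2,K)$, so that \eqref{main} is an improvement even for sectors.
\medskip

The proof uses the double layer potential, as in \cite{dede,crpa,cr25}, and the sequence $(m_n)$ of Lorist and Schwenninger, together with their recursive inequality (Lemma \ref{lrec}). They combine this inequality with the boundedness of $(m_n)$. The new point is that, for an extremal function, the sequence $(m_n)$ is \emph{positive definite}, with $m_0=k$ (Lemma \ref{lpos}). The recursive inequality can then be tested against nonnegative cosine series (Lemma \ref{ltest}). The positive functional attached to an extremal function comes from \cite{bick}; Schwenninger and de Vries \cite{scvr} used it to bound $m_1$.
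\medskip

\noindent\textbf{Remark.} {\it Unlike the bounds of \cite{cr25,oai,puts}, the estimate \eqref{main} is claimed only for scalar functions, since Lemma \ref{lrec} uses commutativity. The exact value of $C(\alpha)$ for $0<\alpha<\pi/2$ is not determined here.}

\section{Proof in the case of matrices}
In this section $\Omega=Q+\Sigma_\alpha$, where $Q$ is the interior of a bounded convex polygon, and $A$ is a square matrix with $W(A)\subset\Omega$. The boundary $\partial\Omega$ has finitely many sides, two of which are half-lines with directions $e^{\pm i\alpha}$, and $\Omega$ is a Jordan domain of the Riemann sphere. We write $\sigma=\sigma(s)$, $s\in\R$, for the positively oriented arclength parametrization of $\partial\Omega$. Let $\mathcal B$ be the algebra of bounded continuous functions on $\overline\Omega$ which are holomorphic in $\Omega$. Inner products are linear in the first variable. Our aim is to estimate
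\[
\kappa:=\sup\{\|f(A)\|\,: f\text{ holomorphic and }|f|\leq1\text{ in }\Omega\}.
\]
For $z\in\Omega$ and $\sigma$ not a vertex, the double layer kernels are
\begin{align*}
\mu(\sigma,z)&:=\frac1\pi\frac{d}{ds}\arg(\sigma-z)=\frac1\pi\Im\frac{\sigma'}{\sigma-z},\\
\mu(\sigma,A)&:=\frac1{2\pi i}\Big(\sigma'(\sigma I-A)^{-1}-\overline{\sigma'}(\overline\sigma I-A^*)^{-1}\Big).
\end{align*}
Let $\omega_z$ be the harmonic measure of $\Omega$ at $z$. We define a measure on $\partial\Omega$ by
\[
d\nu_z:=\mu(\sigma,z)\,ds-d\omega_z .
\]
The first two lemmas recast the corresponding facts of \cite{crpa,cr25} in a form suited to functions which do not vanish at infinity.

\begin{lemma}\label{lnu}
The measure $\nu_z$ is positive, with mass $k$. For $f\in\mathcal B$, the function $g(z):=\int\overline f\,d\nu_z$ is holomorphic in $\Omega$, and
\begin{equation}\label{scal}
\int_\R f(\sigma)\,\mu(\sigma,z)\,ds=f(z)+\overline{g(z)} .
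\end{equation}
\end{lemma}
\begin{proof}
Each side of $\Omega$ lies on the boundary of a half-plane $\Pi\supset\Omega$, and on this side $\mu(\sigma,z)\,ds$ is the harmonic measure of $\Pi$ at $z$. Harmonic measure increases with the domain, and $\omega_z$ charges neither the vertices nor the point at infinity \cite[Section 4.3]{rans}. Hence $\nu_z\geq0$. Along $\partial\Omega$, the argument of $\sigma-z$ increases from $\alpha$ to $2\pi-\alpha$. Therefore $\mu(\sigma,z)\,ds$ has mass $\rho$, and $\nu_z$ has mass $k$.

Formula \eqref{scal} follows from $f(z)=\int f\,d\omega_z$. Call $S(z)$ its left-hand side. The integrals truncated to $[-R,R]$ are harmonic in $z$. By Harnack's inequality for the positive harmonic functions $\mu(\sigma,\cdot)$, they converge to $S$ locally uniformly. We may thus differentiate, and we find
\[
\frac{\partial S}{\partial z}(z)=\frac1{2\pi i}\int_{\partial\Omega}\frac{f(\sigma)}{(\sigma-z)^2}\,d\sigma=f'(z).
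\]
Here we have applied Cauchy's formula in $\Omega\cap\{|\zeta|<R\}$, where the circular arc contributes $O(1/R)$. So $\overline g=S-f$ is antiholomorphic.
\end{proof}

\begin{lemma}\label{lop}
The matrix $\mu(\sigma,A)$ is positive definite and, with $f$ and $g$ as above,
\[
\int_\R\mu(\sigma,A)\,ds=\rho I,\qquad \int_\R f(\sigma)\,\mu(\sigma,A)\,ds=f(A)+g(A)^*.
\]
\end{lemma}
\begin{proof}
Let $\|w\|=1$, $v=(\sigma I-A)w$ and $z=\langle Aw,w\rangle\in\Omega$. Then $\langle\mu(\sigma,A)v,v\rangle=|\sigma-z|^2\mu(\sigma,z)>0$, which proves the first assertion.

A complex harmonic function in $\Omega$ can be written $u=u_1+\overline{u_2}$ with $u_1,u_2$ holomorphic. The matrix $u(A):=u_1(A)+u_2(A)^*$ does not depend on the decomposition, and it depends continuously on $u$ for locally uniform convergence. To the function $\int_{-R}^Rf(\sigma)\mu(\sigma,\cdot)\,ds$ corresponds the matrix $\int_{-R}^Rf(\sigma)\mu(\sigma,A)\,ds$. Letting $R\to\infty$ and using \eqref{scal}, we obtain the second formula. The first one is the case $f=1$, $g=k$; it also shows that the integrals converge absolutely.
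\end{proof}

The next lemma is known \cite{cr04,bick}; we include the short proof.

\begin{lemma}\label{lext}
There exist $f\in\mathcal B$, with $|f|\leq 1$ in $\Omega$ and $|f|=1$ on $\partial\Omega$, and a unit vector $x$, such that $f(A)^*f(A)x=\kappa^2x$. Moreover, $\Re\langle h(A)x,x\rangle\geq0$ for every $h$ holomorphic in $\Omega$ with $\Re h\geq0$.
\end{lemma}
\begin{proof}
By Montel's theorem, the supremum $\kappa\geq 1$ is attained by some $f$. The matrix $f(A)$ depends only on finitely many derivatives of $f$ at the eigenvalues of $A$. By Nevanlinna--Pick interpolation, we may thus take $f=B\circ\varphi$, where $B$ is a finite Blaschke product and $\varphi$ maps $\Omega$ conformally onto the unit disk. Carath\'eodory's theorem shows that $f\in\mathcal B$ and $|f|=1$ on $\partial\Omega$. Let $x$ be a unit eigenvector of $f(A)^*f(A)$ for the eigenvalue $\kappa^2$. For $\varepsilon>0$ we have $|fe^{-\varepsilon h}|\leq1$, so that
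\[
\kappa^2\geq\|f(A)e^{-\varepsilon h(A)}x\|^2=\kappa^2-2\varepsilon\kappa^2\Re\langle h(A)x,x\rangle+O(\varepsilon^2).
\]
The last assertion follows as $\varepsilon\to0$.
\end{proof}

We fix this pair $(f,x)$ and set, for $n\geq0$,
\[
T=f(A),\quad g_n(z)=\int\overline f^{\,n}d\nu_z,\quad E_n=g_n(A),\quad m_n=\Re\langle E_nT^nx,x\rangle .
\]
The matrices $E_n$ commute with $T$, and $m_0=k$. Applying Lemma \ref{lop} to $f^n$ and taking adjoints, we get
\begin{equation}\label{mom}
\int_\R\overline{f(\sigma)}^{\,n}\mu(\sigma,A)\,ds=T^{*n}+E_n .
\end{equation}

\begin{lemma}\label{lpos}
Let $(c_n)_{n\geq1}$ be an absolutely summable real sequence such that
\begin{equation}\label{cos}
1+\sum_{n\geq1}c_n\cos n\theta\geq0\quad\text{for all }\theta\in\R .
\end{equation}
Then $k+\sum_{n\geq1}c_nm_n\geq0$. In particular, $|m_n|\leq k$ for all $n$.
\end{lemma}
\begin{proof}
The function $p(\zeta)=1+\sum c_n\zeta^n$ has nonnegative real part on the unit circle, hence in the closed unit disk. Consider
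\[
h(z):=\int p\big(f(z)\overline{f(\sigma)}\big)\,d\nu_z(\sigma)=k+\sum_{n\geq1}c_n\,f(z)^ng_n(z).
\]
Since $\nu_z\geq0$, the first expression shows that $\Re h\geq0$ in $\Omega$. Since $|g_n|\leq k$, the series converges uniformly, and $h$ is holomorphic by Lemma \ref{lnu}. Lemma \ref{lext} now gives $k+\sum c_nm_n=\Re\langle h(A)x,x\rangle\geq0$. For the last assertion, take $p(\zeta)=1\pm\zeta^n$.
\end{proof}

We turn to the inequality of Lorist and Schwenninger \cite[proof of Lemma 1]{losc}, written for a kernel of mass $\rho$ as in \cite{crgr}.

\begin{lemma}\label{lrec}
Suppose that $\kappa>1$. Then $\eta:=\rho-\kappa-m_1/\kappa$ is nonnegative, and
\[
m_n-\kappa\,m_{n-1}\leq\frac{\rho\,\kappa\,\eta}{2(\kappa-1)}\quad\text{for all }n\geq2 .
\]
\end{lemma}
\begin{proof}
The unit vector $y=Tx/\kappa$ satisfies $T^*y=\kappa x$. On bounded continuous vector-valued functions we use the positive form $[u,v]=\int_\R\langle\mu(\sigma,A)u(\sigma),v(\sigma)\rangle\,ds$. Let
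\[
u(\sigma)=x-\overline{f(\sigma)}\,y,\qquad w(\sigma)=\overline{f(\sigma)}^{\,n}\,T^nx,\qquad X=\|T^nx\| .
\]
From \eqref{mom} and $|f|=1$ on $\partial\Omega$, we obtain $[w,w]=\rho X^2$ and
\begin{align*}
[u,u]&=2\rho-2\Re\langle(T^*+E_1)y,x\rangle=2\eta,\\
[w,u]&=\langle(T^{*n}+E_n)T^nx,x\rangle-\langle(T^{*(n-1)}+E_{n-1})T^nx,y\rangle .
\end{align*}
In particular $\eta\geq0$. We have $T^{n-1}y=T^nx/\kappa$ and, because $E_{n-1}$ commutes with $T$, $\langle E_{n-1}T^nx,y\rangle=\kappa\langle E_{n-1}T^{n-1}x,x\rangle$. The Cauchy--Schwarz inequality therefore gives
\[
\Big(1-\frac1\kappa\Big)X^2+m_n-\kappa\,m_{n-1}=\Re\,[w,u]\leq\sqrt{2\rho\eta}\;X .
\]
It remains to maximize $\sqrt{2\rho\eta}\,X-(1-1/\kappa)X^2$ over $X\in\R$.
\end{proof}

We say that a series $P(t)=\sum_{n\geq1}c_nt^{n-1}$ is \emph{admissible} if its coefficients are nonnegative, summable, and satisfy \eqref{cos}.

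\begin{lemma}\label{ltest}
Suppose that $\kappa>\rho$, and let $\tau:=1-2(\kappa-1)^2/\rho$. Then $0<\tau<1$. Moreover, every admissible $P$ with $\tau P(\kappa)\leq P(1)$ satisfies
\begin{equation}\label{test}
\kappa\,(\kappa-\rho)\,P(1)\leq k\,\tau .
\end{equation}
\end{lemma}
\begin{proof}
Since $\kappa>\rho\geq1$, we have $\tau<1$ and Lemma \ref{lrec} applies. Set
\[
b=\frac{\rho\,\kappa\,\eta}{2(\kappa-1)^2}\geq0,\qquad \gamma=m_1+b .
\]
Lemma \ref{lrec} reads $m_n+b\leq\kappa\,(m_{n-1}+b)$, so that
\begin{equation}\label{iter}
m_n\leq-b+\kappa^{n-1}\gamma\quad\text{for all }n\geq1 .
\end{equation}
As $(m_n)$ is bounded, $\gamma\geq0$. The definitions of $b$, $\tau$ and $\eta$ give $(1-\tau)b=\kappa\eta=-\kappa(\kappa-\rho)-m_1$, that is,
\begin{equation}\label{taub}
\tau\,b=\kappa(\kappa-\rho)+\gamma .
\end{equation}
The right-hand side is positive, hence $\tau>0$. Since $c_n\geq0$, Lemma \ref{lpos} and \eqref{iter} yield
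\[
0\leq k+\sum_{n\geq1}c_nm_n\leq k-b\,P(1)+\gamma\,P(\kappa).
\]
Multiplying by $\tau$ and inserting \eqref{taub}, we arrive at
\[
\kappa(\kappa-\rho)P(1)\leq k\tau-\gamma\big(P(1)-\tau P(\kappa)\big)\leq k\tau,
\]
which is \eqref{test}.
\end{proof}

\begin{theorem}\label{thm}
We have $\kappa\leq K_*(\alpha)$. Furthermore, $\kappa\leq\rho+3\alpha\big/\big(2\pi\log_2\frac\pi{3\alpha}\big)$ if $0<\alpha<\pi/3$, and $\kappa\leq1.55$ if $\alpha=\pi/4$.
\end{theorem}
\begin{proof}
We may assume that $\kappa>\rho$. We apply Lemma \ref{ltest} with three choices of $P$.
\medskip

\textit{a) The bound $K_*(\alpha)$.} Let $r=(1-\tau)/(\kappa-\tau)$. Then $0<r<1$ and $1-r\kappa=\tau(1-r)>0$. The coefficients $c_n=(1+r)r^{n-1}$ satisfy \eqref{cos}, because
\[
1+\sum_{n\geq1}c_n\cos n\theta=\Re\frac{1+e^{i\theta}}{1-re^{i\theta}}=\frac{(1-r)(1+\cos\theta)}{|1-re^{i\theta}|^2}.
\]
Here $P(t)=(1+r)/(1-rt)$, so that $\tau P(\kappa)=P(1)$ and
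\[
P(1)=1+\frac{2(1-\tau)}{\kappa-1}=1+\frac{4(\kappa-1)}\rho .
\]
After multiplication by $\rho$, inequality \eqref{test} becomes $F(\kappa)\leq0$, with $F$ given by \eqref{cubic}. Hence $\kappa\leq K_*(\alpha)$.
\medskip

\textit{b) Small angles.} Let $j\geq0$ be the integer part of $\log_2\frac\pi{3\alpha}$. From $\tau>0$ we get $\kappa<2$, and from $\kappa-1>k$ we get
\[
\tau<1-\frac{2k^2}{1+k}=(1-k)\,\frac{1+2k}{1+k}\leq\frac{3\alpha}\pi\leq2^{-j}.
\]
We take the coefficients of the Fej\'er kernel, $c_n=2\max\big(1-\frac n{j+2},0\big)$. Then $P$ is admissible of degree $j$, with $P(1)=j+1$ and $\tau P(\kappa)\leq\tau\,2^jP(1)\leq P(1)$. Since $k/\kappa\leq1/2$, \eqref{test} gives $\kappa-\rho\leq3\alpha/(2\pi(j+1))$, which implies the stated bound.
\medskip

\textit{c) The right angle.} Here $\rho=3/2$ and $k=1/2$. As $F(1.58)>0$, part a) gives $\kappa<1.58$. The polynomial $P(t)=(56+40t+24t^2+9t^3)/33$ is admissible, since the left-hand side of \eqref{cos} is then
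\[
\tfrac1{66}\,\big|3+4e^{i\theta}+4e^{2i\theta}+4e^{3i\theta}+3e^{4i\theta}\big|^2 .
\]
Suppose that $\kappa>1.55$. Then $\tau<0.6$ and $\tau P(\kappa)<0.6\times6.51<129/33=P(1)$. But the left-hand side of \eqref{test} exceeds $1.55\times0.05\times129/33>0.3$, while its right-hand side is less than $0.3$. This is a contradiction.
\end{proof}

\section{The case of bounded and unbounded operators}
We return to the general $\Omega$ and $A$ of the introduction. Let $M$ be any of the upper bounds for $\kappa$ in Theorem \ref{thm}; it depends only on $\alpha$. Let $f=p/q$ be a rational function bounded in $\Omega$, in lowest terms. Then $q$ has no zero in $\overline\Omega$ and $\deg p\leq d:=\deg q$. Thus $f(A)$ is a bounded operator, defined by partial fractions.
\medskip

\textit{a) Matrices and general convex sets.} Suppose that $A$ is a matrix. The closed convex set $\overline\Omega$ contains a translate of $\Sigma_\alpha$, hence $\overline\Omega+\Sigma_\alpha\subset\overline\Omega$. For $\varepsilon>0$, choose an open convex polygon $Q_\varepsilon\supset W(A)$ whose points are all within distance $\varepsilon$ of $W(A)$. The points of $\Omega_\varepsilon=Q_\varepsilon+\Sigma_\alpha$ are then within distance $\varepsilon$ of $\overline\Omega$. For small $\varepsilon$, the function $f$ is bounded in $\Omega_\varepsilon$, and Theorem \ref{thm} gives $\|f(A)\|\leq M\sup_{\Omega_\varepsilon}|f|$. Since $f$ is uniformly continuous outside any neighborhood of its poles, we obtain $\|f(A)\|\leq M\sup_\Omega|f|$ as $\varepsilon\to0$.
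\medskip

\textit{b) General operators.} We use the usual compression to a Krylov subspace. Let $v$ belong to the domain $D(A)$, and put $w=q(A)^{-1}v\in D(A^{d+1})$. The space $E$ spanned by $w,Aw,\dots,A^dw$ is contained in $D(A)$. Let $A_E$ be the orthogonal compression of $A$ to $E$. Then $W(A_E)\subset W(A)\subset\overline\Omega$, and $A_E^jw=A^jw$ for $0\leq j\leq d$. It follows that $v=q(A_E)w$ and
\[
f(A)v=p(A)w=p(A_E)w=f(A_E)v .
\]
By part a), $\|f(A)v\|\leq M\,\|v\|\sup_\Omega|f|$. As $D(A)$ is dense, this proves \eqref{main} and \eqref{refine}.

\section{The size of the constant}
\noindent\textit{Proof of \eqref{compare}.} Let $0<\alpha<\pi/2$ and $t=K_*(\alpha)$. Then $t>\rho>1$, and the equation $F(t)=0$ can be written
\[
t\,(t-\rho)=k\;\frac{\rho-2(t-1)^2}{\rho+4(t-1)} .
\]
The fraction is positive, so $t<1+\sqrt{\rho/2}=K_1(\alpha)<2$. It is also less than $1$, so $t(t-\rho)<k$. Since $K(\alpha)$ is the positive solution of $K(K-\rho)=k$, we get $t<K(\alpha)$. Next,
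\begin{align*}
F(\rho+0.08)&=2k^3-0.28\,k^2-0.4496\,k+0.114048\\
&=2(k-0.325)^2(k+0.51)+0.00215\,k+0.0063105>0,
\end{align*}
which shows that $t<\rho+0.08$. Finally, the difference $1.12\,L-\rho-0.08$ is positive at $\alpha=\pi/4$ and at $\alpha=\pi/2$, and it is concave between these two values. For $\alpha\leq\pi/4$ it equals $1.12\cdot2^k-k-1.08$, which increases with $k\geq1/2$. It is therefore positive for all $\alpha$.\qed
\medskip

We end with two examples. In each of them, $\varphi$ maps the interior of $\Omega$ conformally onto the unit disk, and the eigenvalues of $A$ lie in this interior. By Mergelyan's theorem, $\varphi$ is a uniform limit of rational functions bounded in $\Omega$, so that $C(\alpha)\geq\|\varphi(A)\|$.
\medskip

\noindent\textit{The constant $K_*(\alpha)$ cannot be replaced by $2-2\alpha/\pi$ for all $\alpha$.} This can be seen on $2\times2$ matrices, for which the constant of a sector was determined in \cite{cr04}. Take $\Omega=\Sigma_\alpha$, $0<\beta<\alpha$, $\delta=(\sin^2\alpha-\sin^2\beta)^{1/2}$, and
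\[
A=\begin{pmatrix}\cos\beta&\delta+\sin\alpha\\ \delta-\sin\alpha&\cos\beta\end{pmatrix},\qquad
\varphi(z)=\frac{z^{\pi/(2\alpha)}-1}{z^{\pi/(2\alpha)}+1}.
\]
The Hermitian matrices $\sin\alpha\,\Re A\pm\cos\alpha\,\Im A$ have positive trace and zero determinant, so $W(A)\subset\Sigma_\alpha$. The eigenvalues of $A$ are $e^{\pm i\beta}$, and $\varphi(e^{\pm i\beta})=\pm i\tan\frac{\pi\beta}{4\alpha}$. Hence $\varphi(A)$ is a multiple of $A-\cos\beta\,I$. For fixed $\beta$ and $\alpha\to\pi/2$,
\[
\|\varphi(A)\|=\frac{\sin\alpha+\delta}{\sin\beta}\,\tan\frac{\pi\beta}{4\alpha}=1+\frac{\beta}{\sin\beta}\,k+O(k^2).
\]
This is larger than $\rho=1+k$ for small $k>0$.
\medskip

\noindent\textit{The sector is not the worst convex set of aperture $\pi/2$.} Take $\Omega=\{|z|<1\}+\Sigma_{\pi/4}$, with $\varphi(0)=0$, and let $A=\left(\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right)$, whose numerical range is the closed unit disk. The domain $\Omega$ is a proper subset of the interior of $-\sqrt2+\Sigma_{\pi/4}$. This interior is mapped conformally onto the unit disk by
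\[
\psi(z)=\frac{(z+\sqrt2)^2-2}{(z+\sqrt2)^2+2},\qquad\text{with }\psi(0)=0,\quad\psi'(0)=\frac1{\sqrt2}.
\]
The Schwarz lemma, applied to $\psi\circ\varphi^{-1}$, gives $\|\varphi(A)\|=2|\varphi'(0)|>\sqrt2$. Thus $\sqrt2<C(\pi/4)\leq1.55$, whereas the best constant for the sector $\Sigma_{\pi/4}$ is $\sqrt2$ \cite[Theorem C]{puts}.

\end{document}
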